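# Translating Probabilistic Grammars into Shift-Reduce Automata with Linearly Many Symbols over a Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a consistent probabilistic context-free grammar (PCFG) in Chomsky normal form with $n$ nonterminals and $\sigma$ terminals has an equivalent shift-reduce probabilistic pushdown automaton (PPDA) with at most $4\sigma n+2$ stack symbols. For a fixed alphabet of at least two letters this is optimal up to a constant factor, while the opposite translation takes $K$ stack symbols to $\Theta(K^3)$ nonterminals in the worst case. If the alphabet may grow with the grammar, $\Omega(n^{5/4})$ stack symbols can be necessary.

## 1 Introduction

A syntactic language model can produce a sentence by rewriting nonterminals, as a PCFG does, or by shifting words and reducing phrases, as the model of Chelba and Jelinek (1998) does. Abney, McAllester and Pereira (1999), henceforth AMP, proved that every consistent PCFG has a shift-reduce PPDA with the same string distribution. Their automaton is much larger than the grammar, and they conjectured that no concise translation exists. They expected a milder blow-up in the other direction, and left open whether either formalism is inherently more concise. This paper gives a translation with linearly many stack symbols for every fixed alphabet, and determines the worst-case number of symbols in both directions in that setting.

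For a Chomsky normal form grammar with $n$ nonterminals, the AMP construction uses $O(n^4)$ stack symbols. The best bound we know from earlier techniques is $O(n^2)$. It comes from probabilistic left-corner parsing (Manning and Carpenter, 1997), with a goal and a left corner stored together in each symbol. Nederhof and Satta (2006) give general conditions under which a parsing strategy preserves a PCFG's distribution, but their automata may push without producing a word. Butoi et al. (2022) give normal forms for bottom-up weighted automata, whose weights need not be locally normalized. A shift-reduce PPDA has neither freedom. Each push must output a word, and each move must be drawn from a distribution determined by the top two symbols.

An example shows the difficulty and our way around it. Take the sentence

> the dog chased a cat yesterday

in which the first five words form a clause that is the left child of a larger clause. To choose the parent of the smaller clause, a left-corner parser must see both that clause's category and the current goal. If each stack symbol holds one category, these two fill the visible part of the stack, so recording the choice takes a push. Our automaton pays for the push by choosing the word "cat" early and *holding it back*. It finishes the smaller clause by reductions, and outputs "cat" only when the goal is visible again. A second device saves another push: the category of "the dog" is summed out and never chosen. Together, these devices let each stack symbol hold just one nonterminal and one word.

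We begin with lower bounds. Theorem 1 shows that over two letters, $\Omega(n)$ symbols and $\Omega(n^3)$ transitions can be necessary. Theorem 2 shows that over growing alphabets there is no linear translation, whether we count symbols or transitions. Theorem 3 shows that converting an automaton with $K$ symbols to a grammar costs $\Theta(K^3)$ nonterminals in the worst case, even over two letters. Lemmas 4 and 5 then prepare for the main result, theorem 6, which gives the bound $4\sigma n+2$. In that bound, $\sigma$ may be replaced by the number of lexical categories.

AMP did not fix a measure of conciseness. If the alphabet is fixed and we count symbols, or the parameters of the full model on those symbols, our results refute their conjecture and show that the shift-reduce formalism is the more concise one. If the alphabet may grow, the conjecture holds in the sense that a superlinear blow-up is unavoidable. We do not settle the case in which the alphabet is fixed and only nonzero weights are counted.

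## 2 Probabilistic Grammars and Series

Let $\Sigma$ be a terminal alphabet of size $\sigma$. A *series* is a function $f:\Sigma^*\to[0,\infty)$. We identify a string with its indicator function, add series pointwise, and multiply them by $(fg)(y)=\sum_{y=uv}f(u)g(v)$. The *norm* $\|f\|=\sum_y f(y)$ is additive and multiplicative. If $0<\|f\|<\infty$, we write $\hat f=f/\|f\|$.

A weighted context-free grammar has a start symbol $S$ and finitely many productions with nonnegative weights. The weight of a parse tree is the product of the weights of its productions. The grammar is a PCFG if the weights of the productions of each nonterminal sum to 1. A PCFG $G$ is *consistent* if the finite trees rooted in $S$ have total weight 1. Their yields then have a distribution $P_G$.

A grammar is in *Chomsky normal form* (CNF) if each production is binary, $X\to YZ$, or lexical, $X\to a$. We also allow $S\to\epsilon$ when $S$ occurs on no right-hand side. A *lexical category* is a nonterminal with a lexical production. Apart from the weight of $S\to\epsilon$, the full CNF model on $n$ nonterminals has $n^3+n\sigma$ parameters.

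We use two results of AMP. Neither is needed for theorem 6.

**Normal form** (AMP, theorem 4). If $G$ is a consistent PCFG with $P_G(\epsilon)<1$, then some consistent CNF PCFG defines $P_G$ conditioned on the string being nonempty. The construction adds nonterminals only when binarizing. It therefore has $O(m)$ nonterminals, where the *size* $m$ of $G$ is the sum of $1+|\alpha|$ over its productions $X\to\alpha$.

**Renormalization** (AMP, lemma 5; see also Chi, 1999). Suppose a weighted grammar has finite total weight, and each nonterminal is reachable and derives a string, using productions of positive weight. Then its productions can be reweighted to give a consistent PCFG whose distribution is the normalized string weight of the original grammar.

## 3 Shift-Reduce Automata

We use the shift-reduce PPDAs of AMP. Their states are identified with stack symbols, so we write a configuration as one string of symbols, with the state at the right end. The last two symbols form the *window*. There are two kinds of transition from a window $YZ$:

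- A *shift* outputs some $a\in\Sigma$ and pushes some $X$, taking $\gamma YZ$ to $\gamma YZX$.
- A *reduction* to some $X$ outputs nothing and takes $\gamma YZ$ to $\gamma X$.

The weights of the transitions from each window are nonnegative and sum to 1. The automaton starts in a fixed configuration of length two and halts when the length is one. In particular, the bottom symbol does not change before the last move. The full model on $K$ symbols has $(\sigma+1)K^3$ parameters.

From now on, transitions and executions are understood to have positive weight. We write $P_M(y)$ for the total probability of the complete executions of $M$ that output $y$. We call $M$ *consistent* if $\|P_M\|=1$, and *equivalent* to $G$ if $P_M=P_G$. A consistent automaton has *no dead ends*: every partial execution from the initial configuration extends to a complete one, since otherwise the halting probability would be less than 1.

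Our first result sets the target for the main theorem.

**Theorem 1** *For each $k\ge2$ there is a consistent CNF PCFG over $\{a,b\}$, with rational weights and $2k+3$ nonterminals, such that every equivalent shift-reduce PPDA has at least $k^3-1$ transitions and at least $((k^3-1)/3)^{1/3}$ symbols.*

**Proof:** We count dimensions. For $1\le i,j,h\le k$, take the productions
$$S\to A_iT_i,\quad T_i\to A_jA_h,\quad A_i\to AA_{i-1},\quad A_0\to b,\quad A\to a.$$
Suitable weights give any positive distribution on the $k^3$ strings $a^iba^jba^hb$, and the weights are rational if the distribution is. Omitting one string, we identify these distributions with an open simplex in $\mathbb R^{k^3-1}$.

A complete execution with output $y$ has $|y|$ shifts and $|y|+1$ reductions. Hence, once the initial configuration and the list of transitions are fixed, $P_M(y)$ is a polynomial in the weights. If there are at most $k^3-2$ transitions, the $k^3-1$ polynomials for our strings satisfy a nonzero polynomial relation.

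Up to renaming symbols, there are finitely many such choices of initial configuration and transitions. The product of their relations is a nonzero polynomial, so it is nonzero at some rational point of the simplex. That distribution needs at least $k^3-1$ transitions. An automaton with $K$ symbols over two letters has at most $3K^3$ transitions. ∎

Next we show that a linear bound must depend on the alphabet. This has no counterpart for unweighted grammars, where the usual shift-reduce parser has $n+2$ symbols over any alphabet.

**Theorem 2** *Let $k\ge2$.*

*(a) There is a consistent CNF PCFG with $n=3k^2+3k+1$ nonterminals and $k^2+3k$ terminals such that every equivalent shift-reduce PPDA has at least $k^{5/2}=\Omega(n^{5/4})$ symbols.*

*(b) There is a consistent CNF PCFG with $6k$ productions and $2k$ terminals such that every equivalent shift-reduce PPDA has at least $k^3/3$ transitions.*

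**Proof:** For (a), let $g,i,j$ range over $1,\dots,k$ and take
$$S\to S_gZ_g,\qquad Z_g\to e_g\mid U_{gi}C_i,\qquad U_{gi}\to Y_{ij}V_{gj},\qquad V_{gj}\to Z_gC_j,$$
together with $S_g\to s_g$, $Y_{ij}\to y_{ij}$ and $C_i\to c_i$. Give the productions of each nonterminal equal weights. The grammar is consistent, and its strings are
$$s_g\;y_{i_1j_1}\cdots y_{i_dj_d}\;e_g\;c_{j_d}c_{i_d}\cdots c_{j_1}c_{i_1}\qquad(d\ge0).$$

Let $M$ be an equivalent automaton with $K$ symbols. For each $g$ and each string $y$ of letters $y_{ij}$, fix a complete execution whose output begins with $s_g\,y\,e_g$. Let $\gamma(g,y)$ be its configuration just before it outputs $e_g$. This configuration has length at most $|y|+3$. For fixed $g$, different strings $y$ give different configurations. Otherwise we could join the first part of one execution to the second part of another and produce a string outside the language.

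Let $F_g$ be the set of pairs that occupy positions $h-1$ and $h$ of some $\gamma(g,y)$, for some $h\ge3$. We claim that the sets $F_g$ are disjoint. Given such a pair, consider the last moment, up to and including $\gamma(g,y)$, at which the configuration has length $h$. At that moment the pair is the window, and $s_g$ has already been output because $h\ge3$. The subsequent moves, through the output of $e_g$, inspect nothing below the pair. They can therefore be made from any configuration with that window. If the pair also lies in $F_{g'}$, they can be made after $s_{g'}$ has been output. Since $M$ has no dead ends, some string of the language contains both $s_{g'}$ and $e_g$. Thus $g'=g$.

Choose $g$ with $|F_g|\le K^2/k$, and put $f=\max(1,|F_g|)$. Above its fixed bottom symbol, a configuration $\gamma(g,y)$ with $|y|=d$ consists of at most $(d+2)/2$ pairs from $F_g$ and at most one further symbol. It has at most $d+2$ possible lengths. Hence
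$$k^{2d}\le(d+2)\,K\,f^{(d+2)/2}.$$
Letting $d$ grow gives $f\ge k^4$. So $|F_g|\ge k^4$ and $K^2\ge k^5$.

For (b), let $i$ range over $1,\dots,k$ and take
$$S\to B_iT_i,\quad T_i\to S'B_i,\quad S'\to B_iT'_i,\quad T'_i\to AB_i,\quad A\to a_i,\quad B_i\to b_i,$$
again with equal weights. The strings are $b_ib_ja_hb_jb_i$. For each one, fix a complete execution of an equivalent automaton, and consider the configuration just before the third shift. Joining executions as above shows that this configuration determines $(i,j)$.

The configuration has length 2, 3 or 4. Its bottom symbol is fixed. If its length is 4, no reduction has occurred, so its second symbol is fixed too. It is therefore determined by its length and window. The transition used for the third shift determines the window and $h$. So each transition is the third shift for at most three of the $k^3$ strings. ∎

## 4 From Automata to Grammars

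In the opposite direction, fixing the alphabet does not prevent a cubic blow-up.

**Theorem 3** *(a) Every consistent shift-reduce PPDA with $K$ symbols has an equivalent consistent CNF PCFG with at most $3K^3+1$ nonterminals.*

*(b) For each $k\ge1$ there is a consistent shift-reduce PPDA over $\{a,b\}$, with $10k+2$ symbols and $O(k^2)$ transitions, such that every equivalent PCFG, in CNF or not, has at least $k^3$ nonterminals.*

**Proof:** For (a), let $s(Y,Z,a,X)$ and $r(Y,Z,X)$ be the shift and reduction weights, and let $Y_0Z_0$ be the initial configuration. Take the following productions for all values of the indices.

| Production | Weight |
|---|---|
| $F_{YZX}\to a$ | $s(Y,Z,a,X)$ |
| $D_{YZX}\to F_{YZU}$ | $r(Z,U,X)$ |
| $D_{YZX}\to F_{YZU}E_{ZUV}$ | $r(Z,V,X)$ |
| $E_{YZX}\to D_{YZX}$ | $1$ |
| $E_{YZX}\to D_{YZU}E_{YUX}$ | $1$ |
| $S\to\epsilon$ | $\sum_X r(Y_0,Z_0,X)$ |
| $S\to E_{Y_0Z_0U}$ | $\sum_X r(Y_0,U,X)$ |

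Trees rooted in $E_{YZX}$ correspond to nonempty executions from $YZ$ to $YX$. Trees rooted in $D_{YZX}$ correspond to those that return to length two only at the end. Both correspondences preserve weight and output. This follows by induction on the number of moves: split an execution at its first return to length two, and remove the first and last moves of the initial part. Adding the halting reduction shows that $S$ has string weights $P_M$.

The unit productions form no cycle, so substitution removes them without new nonterminals. Deleting useless nonterminals and renormalizing proves (a).

For (b), let $i$, $j$ and $h$ range over
$$1\le i\le k<j\le2k<h\le3k.$$
The symbols are $\bot$ and $W$, the symbols $A_r,B_r,N_{r-1}$ for $1\le r\le3k$, and the symbols $C_h$. The initial configuration is $\bot\bot$.

With $A_r$ or $N_r$ on top, where $r\ge1$, the automaton outputs $a$ and pushes $N_{r-1}$. It reduces $N_rN_0$ to $N_0$, and $A_rN_0$ to $B_r$. To *write $r$* means to output $b$ and push $A_r$. Its eventual effect is to output $ba^r$ and push $B_r$. The other transitions are as follows.

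| Window | Action |
|---|---|
| $\bot\bot$ | write a uniformly chosen $i$ |
| $\bot B_i$ | write a uniformly chosen $j$ |
| $B_jB_i$ | write $j$ |
| $B_iB_j$ | with probability $\frac12$ write $i$; otherwise output $b$ and push $W$ |
| $B_jW$ | write a uniformly chosen $h$ |
| $WB_h$ or $C_hB_h$ | reduce to $B_h$ |
| $B_rB_h$ with $r\le2k$ | reduce to $C_h$ |
| $B_rC_h$ with $r\le2k$ | write $h$ |
| $\bot C_h$ | reduce to $C_h$ |

Each unused window gets one arbitrary reduction. There are $O(k^2)$ transitions in all. The automaton stacks $(B_iB_j)^m$ for a geometrically distributed $m\ge1$, and then writes $h$ once for each stacked symbol. It is consistent, and its language is
$$L=\{(ba^iba^j)^m\,b\,(ba^h)^{2m}\}.$$
Call $(i,j,h)$ the *type* of such a string, and call $ba^ib$, $ba^jb$ and $ba^hb$ the *markers* of that type. The string contains each of its markers at least $m$ times, and contains no other factor $ba^rb$ with $r\ge1$.

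The positive-weight productions of an equivalent PCFG generate $L$. Let $c$ be a pumping constant for that grammar. Fix a type, and take a string of that type with $m>2c$. The pumping argument gives a nonterminal $A$ and a factorization $uvwxz$ of the string with
$$S\Rightarrow^*uAz,\qquad A\Rightarrow^*vAx,\qquad A\Rightarrow^*w,\qquad vx\ne\epsilon,\qquad |vwx|\le c.$$
A position belongs to at most two occurrences of a marker, so each of the three markers occurs inside $u$ or inside $z$. Thus all the strings $uv^ewx^ez$ have the same type. As $e$ grows, the number of occurrences of each marker tends to infinity, while the number not contained in $v^e$ or in $x^e$ stays bounded. For large $e$, each marker therefore occurs inside $v^e$ or inside $x^e$.

Suppose a second type gives the same nonterminal $A$, with pumped factors $v'$ and $x'$. For large $e$, the string $u(v')^ew(x')^ez$ lies in $L$ and contains the markers of both types. The types must be equal. Hence the $k^3$ types give distinct nonterminals. ∎

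Part (a) is the usual triple construction, which AMP invoke for their theorem 3. Part (b) adapts the idea by which Goldstine, Price and Wotschke (1982) proved that construction optimal for general pushdown automata; see also Ganty and Gutiérrez (2017). Here the witness is a consistent shift-reduce automaton over two letters.

## 5 Removing Lexical Productions

We now turn to the translation from grammars. Fix a consistent CNF PCFG $G$ with $n$ nonterminals, and delete its zero-weight productions and unreachable nonterminals. Every remaining nonterminal derives a finite tree with probability 1, since otherwise $S$ would not.

Let $N$ be the set of nonterminals that have a binary production, and let $V=N\cup\Sigma$. For $X\in N$, let $L_X$ be the distribution of the yield of $X$, conditioned on the root production being binary. For $a\in\Sigma$, put $L_a=a$. Each of these series has norm 1 and is supported on nonempty strings.

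**Lemma 4** *There are nonnegative numbers $\theta$, $\lambda(S,\alpha)$ and $p(X\to\alpha\beta)$, for $X\in N$ and $\alpha,\beta\in V$, such that*
$$P_G=\theta\,\epsilon+\sum_{\alpha\in\Sigma\cup(\{S\}\cap N)}\lambda(S,\alpha)L_\alpha,\tag{1}$$
$$L_X=\sum_{\alpha,\beta\in V}p(X\to\alpha\beta)\,L_\alpha L_\beta.\tag{2}$$

**Proof:** Let $\theta$ be the weight of $S\to\epsilon$, and let $b_Y$ be the total weight of the binary productions of $Y$. Define $\lambda(Y,\alpha)$ to be the weight of $Y\to\alpha$ if $\alpha\in\Sigma$, to be $b_Y$ if $\alpha=Y$, and to be 0 otherwise. On nonempty strings, the yield distribution of $Y$ is $\sum_{\alpha\in V}\lambda(Y,\alpha)L_\alpha$. This gives (1). No nonterminal on a right-hand side derives $\epsilon$, so (2) holds with
$$p(X\to\alpha\beta)=\frac1{b_X}\sum_{Y,Z}w(X\to YZ)\,\lambda(Y,\alpha)\,\lambda(Z,\beta),$$
where $w$ denotes production weights in $G$. ∎

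## 6 Left-Corner Expansions

In the construction below, $U,X,Y,Z$ range over $N$, the letters $a,b,c,t,x$ range over $\Sigma$, and $\alpha,\beta$ range over $V$. Let $\delta(Z,Y)$ be 1 if $Z=Y$ and 0 otherwise. Define
$$R^{(0)}_{Z,Y}=\delta(Z,Y)\,\epsilon,\qquad R^{(d+1)}_{Z,Y}=\sum_{U,\beta}p(U\to Y\beta)\,L_\beta R^{(d)}_{Z,U},\qquad R_{Z,Y}=\sum_{d\ge0}R^{(d)}_{Z,Y}.$$
The series $R_{Z,Y}$ describes what remains of a phrase $Z$ after its left corner $Y$ is complete.

We shall describe the lowest phrase on a left branch by its children instead of its category. A *left part* $\ell$ is either a nonterminal in $N$ or a pair $(a\alpha)$. For $\ell=(a\alpha)$, set
$$\delta(Z,\ell)=p(Z\to a\alpha),\qquad R_{Z,\ell}=\sum_Yp(Y\to a\alpha)R_{Z,Y},$$
$$p(U\to\ell\beta)=\sum_Yp(U\to Y\beta)\,p(Y\to a\alpha).$$
For left parts of either kind, define
$$T_{U,\ell}=\sum_Xp(U\to\ell X)\,L_X,\tag{3}$$
$$R^+_{Z,\ell}=\sum_{U,c}p(U\to\ell c)\,c\,R_{Z,U}+\sum_UT_{U,\ell}R_{Z,U}.\tag{4}$$
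Finally, define
$$Q_{Z,a}=\sum_XL_XR_{Z,(aX)}+\sum_bb\,R^+_{Z,(ab)}.\tag{5}$$

**Lemma 5** *All these series have finite norm, and*
$$R_{Z,\ell}=\delta(Z,\ell)\,\epsilon+R^+_{Z,\ell},\tag{6}$$
$$L_Z=\sum_{a,b}p(Z\to ab)\,ab+\sum_aa\,Q_{Z,a}.\tag{7}$$
*If $G$ has rational weights, the norms are rational and can be computed in polynomial time.*

**Proof:** Substituting (2) repeatedly into the leftmost factor gives, by induction on $d$,
$$L_Z=\sum_{e<d}\ \sum_{U,a,\beta}p(U\to a\beta)\,a\,L_\beta R^{(e)}_{Z,U}+\sum_UL_UR^{(d)}_{Z,U}.\tag{8}$$
The last sum is pointwise at most $L_Z$ and is supported on strings longer than $d$. Its norm therefore tends to zero.

Let $A$ be the matrix with entries $A(U,Y)=\sum_\beta p(U\to Y\beta)$. Then $\|R^{(d)}_{Z,U}\|=A^d(Z,U)$, so we have shown that $A^d\to0$. It follows that
$$\|R_{Z,U}\|=(I-A)^{-1}(Z,U).$$
The other norms are finite sums of products of these entries and the numbers $p$. This proves the assertions about norms.

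For $\ell\in N$, equation (6) is the recurrence for $R^{(d)}$ summed over $d$, with the cases $\beta\in\Sigma$ and $\beta\in N$ separated. Taking linear combinations gives (6) for pairs. Letting $d$ tend to infinity in (8) gives
$$L_Z=\sum_{a,\beta}a\,L_\beta R_{Z,(a\beta)}.$$
Applying (6) to the terms with $\beta\in\Sigma$ yields (7). ∎

The series $R_{Z,Y}$ are those of the left-corner transformation of Rosenkrantz and Lewis (1970), which AMP also use. Computing their norms by matrix inversion goes back to Jelinek and Lafferty (1991). The purpose of the grouping in (3)–(7) is that each choice of a term can be made from a window holding at most two nonterminals.

## 7 The Main Theorem

**Theorem 6** *Let $G$ be a consistent CNF PCFG with $n$ nonterminals, $\sigma$ terminals and $\tau$ lexical categories. There is a shift-reduce PPDA $M$ with at most*
$$4n\min(\sigma,\tau)+2$$
*symbols such that $P_M(y)=P_G(y)$ for every $y\in\Sigma^*$. If $G$ has rational weights, then $M$ has rational weights and can be computed in polynomial time.*

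**Proof:** We first obtain the bound $4n\sigma+2$. The initial configuration is $\bot\bot$. The symbols are $\bot$, $\top$, and the following four families, each indexed by $N\times\Sigma$:

- $\mathsf{Goal}[Z,a]$: a phrase $Z$ is in progress, and its first word $a$ has been output.
- $\mathsf{Done}[X,t]$: the goal $X$ is finished, but its last word $t$ is held back.
- $\mathsf{Left}[U,t]$: a left corner $U$ of the current goal is finished, but its last word $t$ is held back.
- $\mathsf{Par}[U,x]$: the current left part has parent $U$, whose right child is a phrase. The word $x$ helps identify the left part.

If a nonzero series is displayed as a sum $f=\sum_if_i$, to *choose a term* means to select $i$ with probability $\|f_i\|/\|f\|$. Zero terms are never selected, and
$$\hat f=\sum_{i:f_i\ne0}\frac{\|f_i\|}{\|f\|}\,\hat f_i.\tag{9}$$

We use two operations, each of which performs exactly one shift.

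**call$(X)$.** Choose a term of the expansion (7) of $L_X$. For the term $p(X\to ab)\,ab$, output $a$ and push $\mathsf{Done}[X,b]$. For the term $a\,Q_{X,a}$, output $a$ and push $\mathsf{Goal}[X,a]$.

**extend$(Z,\ell,t,x)$.** Output $t$ and choose a term of (4). For the term $p(U\to\ell c)\,c\,R_{Z,U}$, push $\mathsf{Left}[U,c]$. For the term $T_{U,\ell}R_{Z,U}$, push $\mathsf{Par}[U,x]$.

The transitions are given by eight rules. All choices within one rule are made in a single move. Their probabilities are multiplied, and weights leading to the same transition are added.

1. *Window $\bot\bot$.* Choose a term of (1). For the term in $\epsilon$, reduce to $\top$. For the term in $L_a$, output $a$ and push $\top$. For the term in $L_S$, perform call$(S)$.

2. *Top symbol $\mathsf{Goal}[Z,a]$.* Choose a term of (5). For $L_XR_{Z,(aX)}$, perform call$(X)$. For $b\,R^+_{Z,(ab)}$, perform extend$(Z,(ab),b,b)$.

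3. *Window $\mathsf{Goal}[Z,a]\,\mathsf{Done}[X,t]$ or $\mathsf{Goal}[Z,a]\,\mathsf{Left}[Y,t]$.* Let $\ell$ be $(aX)$ or $Y$, respectively. Choose one of the two terms of (6). For the first, reduce to $\mathsf{Done}[Z,t]$. For the second, perform extend$(Z,\ell,t,a)$.

4. *Top symbol $\mathsf{Par}[U,x]$.* Let $\ell$ be $(ax)$, $(xY)$ or $Y$, according as the symbol below is $\mathsf{Goal}[Z,a]$, $\mathsf{Done}[Y,t]$ or $\mathsf{Left}[Y,t]$. Choose a term of (3). For the term in $L_X$, perform call$(X)$.

5. *Window $\mathsf{Par}[U,x]\,\mathsf{Done}[X,t]$.* Reduce to $\mathsf{Left}[U,t]$.

6. *Top symbol $\mathsf{Left}[U,t]$, above a $\mathsf{Done}$ or $\mathsf{Left}$ symbol.* Reduce to $\mathsf{Left}[U,t]$.

7. *Window $\bot\,\mathsf{Done}[S,t]$.* Output $t$ and push $\top$.

8. *Top symbol $\top$.* Reduce to $\top$.

If no rule covers a window, or its rule would choose from a zero series, the window reduces to $\top$. The invariant below shows that such windows are never reached. The weights from every window sum to 1, so $M$ is a shift-reduce PPDA. Figure 1 shows it at work on the example of section 1.

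| Rule | Output | Resulting configuration, above $\bot\bot$ |
|---|---|---|
| 1 | the | Goal[S, the] |
| 2 | dog | Goal[S, the] Par[S, dog] |
| 4 | chased | Goal[S, the] Par[S, dog] Goal[VP, chased] |
| 2 | a | Goal[S, the] Par[S, dog] Goal[VP, chased] Done[NP, cat] |
| 3 | | Goal[S, the] Par[S, dog] Done[VP, cat] |
| 5 | | Goal[S, the] Left[S, cat] |
| 3 | cat | Goal[S, the] Left[S, cat] Left[S, yesterday] |
| 6 | | Goal[S, the] Left[S, yesterday] |
| 3 | | Done[S, yesterday] |
| 7 | yesterday | Done[S, yesterday] $\top$ |

Figure 1: An execution, omitting the final uses of rule 8

*The invariant.* We describe the distribution of the remaining output from each reachable configuration. Throughout, $s$ denotes the empty string or a single $\mathsf{Done}$ or $\mathsf{Left}$ symbol. Each clause below applies only when the series normalized in it are nonzero.

First we define *contexts* $(\gamma,X)$, each with a distribution $\kappa(\gamma,X)$ for the output that follows the phrase $X$. If $S\in N$, then $(\bot\bot,S)$ is a context with $\kappa(\bot\bot,S)=\epsilon$. If $(\gamma,Z)$ is a context, then so are the two pairs on the left below:
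$$\kappa(\gamma\,\mathsf{Goal}[Z,a],\,X)=\hat R_{Z,(aX)}\,\kappa(\gamma,Z),$$
$$\kappa(\gamma\,\mathsf{Goal}[Z,a]\,s\,\mathsf{Par}[U,x],\,X)=\hat R_{Z,U}\,\kappa(\gamma,Z).$$

Next we define *valid* configurations $\eta$, each with a distribution $\Phi(\eta)$. The configuration $\bot\bot$ is valid, with $\Phi=P_G$. Every configuration ending in $\top$ is valid, with $\Phi=\epsilon$. For each context $(\gamma,Z)$, the following four configurations are valid:
$$\Phi(\gamma\,\mathsf{Done}[Z,t])=t\,\kappa(\gamma,Z),\tag{10}$$
$$\Phi(\gamma\,\mathsf{Goal}[Z,a])=\hat Q_{Z,a}\,\kappa(\gamma,Z),\tag{11}$$
$$\Phi(\gamma\,\mathsf{Goal}[Z,a]\,s\,\mathsf{Left}[U,t])=t\,\hat R_{Z,U}\,\kappa(\gamma,Z),\tag{12}$$
$$\Phi(\gamma\,\mathsf{Goal}[Z,a]\,s\,\mathsf{Par}[U,x])=\hat T_{U,\ell}\,\hat R_{Z,U}\,\kappa(\gamma,Z).\tag{13}$$
In (13), $\ell$ is the left part that rule 4 reads from the window. These definitions are unambiguous: the top symbol determines the clause, and the displayed $\mathsf{Goal}$ symbol is always the last one in the configuration.

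We claim that every transition from a valid nonhalting configuration $\eta$ leads to a valid configuration, and that
$$\Phi(\eta)=\sum w\cdot o\cdot\Phi(\eta').\tag{14}$$
The sum is over the transitions from $\eta$, where $w$ is the weight, $o\in\Sigma\cup\{\epsilon\}$ is the output, and $\eta'$ is the resulting configuration. We call the corresponding sum for a single operation its *value*.

*The two operations.* If $(\gamma,X)$ is a context, then call$(X)$ from $\gamma$ leads to configurations of the forms (10) and (11). By (7), its value is
$$\Big(\sum_{a,b}p(X\to ab)\,ab+\sum_aa\,Q_{X,a}\Big)\kappa(\gamma,X)=L_X\,\kappa(\gamma,X).\tag{15}$$

Now suppose $(\gamma,Z)$ is a context, and rule 2 or 3 performs extend$(Z,\ell,t,x)$ from $\gamma\,\mathsf{Goal}[Z,a]\,s$. The result has the form (12) or (13). In the latter case, rule 4 reads the same left part $\ell$, as we see from the three possibilities:

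- $s$ is empty, $x=b$ and $\ell=(ab)$;
- $s=\mathsf{Done}[X,t]$, $x=a$ and $\ell=(aX)$;
- $s=\mathsf{Left}[Y,t]$ and $\ell=Y$.

By (4) and (9), the value of the operation is therefore
$$t\,\widehat{R^+_{Z,\ell}}\;\kappa(\gamma,Z).\tag{16}$$
In both operations only nonzero terms are selected, so the resulting configurations are valid.

*The eight rules.* Every valid nonhalting configuration falls under one of the rules. In particular, one of the form (10) falls under rule 7, 3 or 5, according to which of the three clauses defines its context. We check (14) for each rule, writing $\kappa$ for $\kappa(\gamma,Z)$, where $\gamma$ is the part of the configuration below its last symbol $\mathsf{Goal}[Z,a]$.

1. The alternatives have values $\epsilon$, $a$ and, by (15), $L_S$. By (1), their mixture is $P_G$.

2. If the term $L_XR_{Z,(aX)}$ is selected, then $(\gamma\,\mathsf{Goal}[Z,a],X)$ is a context, and (15) gives the value $L_X\hat R_{Z,(aX)}\kappa$. For the other terms, (16) gives $b\,\widehat{R^+_{Z,(ab)}}\,\kappa$. By (5) and (9), the mixture is $\hat Q_{Z,a}\kappa$.

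3. For either window, $\Phi(\eta)=t\hat R_{Z,\ell}\kappa$. The reduction has value $t\kappa$ by (10), and the extension has value (16). By (6) and (9), their mixture is $\Phi(\eta)$.

4. Here $(\eta,X)$ is a context, and call$(X)$ has value $L_X\hat R_{Z,U}\kappa$. By (3) and (9), the mixture is (13).

5. The result has the form (12). Before and after the reduction, $\Phi=t\hat R_{Z,U}\kappa$.

6. The reduction deletes $s$ from a configuration of the form (12), which does not change $\Phi$.

7. Both sides of (14) equal $t$.

8. Both sides of (14) equal $\epsilon$.

This proves the claim.

*Equivalence.* Let $P_\eta(y)$ be the probability that $M$, started in a valid configuration $\eta$, outputs $y$ and halts. We show that $P_\eta(y)=\Phi(\eta)(y)$ by induction on $2|y|+|\eta|$. The only valid halting configuration is $\top$, where both series equal $\epsilon$. At any other valid configuration, conditioning on the first move shows that $P_\eta$ satisfies the recurrence (14). A reduction shortens $\eta$ by one. A shift that contributes to $y$ lengthens $\eta$ by one and consumes a letter of $y$. Either move decreases $2|y|+|\eta|$, so the induction hypothesis applies. Taking $\eta=\bot\bot$ gives $P_M=P_G$.

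*Lexical categories.* Suppose $\tau<\sigma$. Replace the lexical productions of each lexical category $W$ by one production $W\to c_W$ with their total weight, where $c_W$ is a new terminal. This gives a consistent grammar over $\tau$ terminals, and hence an automaton with at most $4n\tau+2$ symbols.

Let $\mu_W(a)$ be the probability of $W\to a$ in $G$, given that a lexical production of $W$ is used. Replace each shift of weight $w$ that outputs $c_W$ by shifts of weight $w\mu_W(a)$ that output $a$ and push the same symbol. This independently replaces each occurrence of $c_W$ in the output by a word drawn from $\mu_W$. The resulting distribution is $P_G$.

All transition weights are sums and products of ratios of the production weights and the norms in lemma 5. The assertions about rational weights and running time follow. ∎

The normal form assumption can be dropped if we measure the grammar by its size.

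**Corollary 7** *Every consistent PCFG of size $m$ over $\sigma\ge1$ terminals has an equivalent shift-reduce PPDA with $O(\sigma m)$ symbols.*

**Proof:** The case $P_G(\epsilon)=1$ is immediate. Otherwise, take the CNF grammar with $O(m)$ nonterminals described in section 2. Add a new start symbol with an $\epsilon$-production of weight $P_G(\epsilon)$, and with copies of the old start symbol's productions scaled by $1-P_G(\epsilon)$. Now apply theorem 6. ∎

## 8 Conclusions

Over a fixed alphabet of at least two letters, the worst-case costs of the two translations are determined up to constant factors. A consistent CNF PCFG with $n$ nonterminals needs $\Theta(n)$ stack symbols and $\Theta(n^3)$ transitions, by theorems 1 and 6. A consistent shift-reduce PPDA with $K$ symbols needs $\Theta(K^3)$ nonterminals, by theorem 3. In this setting, all consistent distributions of the full CNF model belong to a shift-reduce model with only a constant factor more parameters, and the converse fails. This compares what the models can represent. It says nothing about which distributions a particular training procedure will favor.

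Two questions remain open. Over unrestricted alphabets, the worst-case number of stack symbols lies between $\Omega(n^{5/4})$ and $O(n^2)$. Over a fixed alphabet, corollary 7 gives $O(m^3)$ transitions for a grammar of size $m$, and we do not know how far this can be lowered for sparse grammars.
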